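# Model-Robust Inference for Stratified Trials with Unobserved Strata: Balanced Assignment Identifies the Hidden Confounder

Claude

*Autonomous unpublished manuscript*

## Abstract

Stratification variables such as clinical site are sometimes absent from the data available for analysis. If allocation ratios, dropout or censoring differ between strata, the missing label is an unmeasured confounder, and under simple randomization the treatment effect is not identified. We prove that the effect is identified under stratified permuted-block or biased-coin randomization, provided the order of enrollment is known. The unlabeled data determine the entire distribution of the labeled data, up to renaming strata and merging identical ones. No instrument, proxy, regression model or rank condition is needed. The number of strata, their allocation ratios and their randomization procedures may all be unknown.

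We give asymptotically normal estimators of the Mantel–Haenszel odds ratio and the stratum-adjusted mean difference that use no labels and allow $K=o(n)$ strata among $n$ participants. For marginal effects with missing or censored outcomes, when each stratum has probability at least $1/K$, we find the minimax rate. It is $n^{-1/2+o(1)}$ for $K=o(\log n/\log\log n)$ and $n^{-\Theta(1/\log K)}$ for $(\log n)^6\le K\le n$. Uniformly consistent estimation is therefore possible if and only if $K=n^{o(1)}$.

## 1 Introduction

Regulatory guidance asks that the variables used to stratify randomization be accounted for in the analysis (ICH, 1998). One reason is precision. The other is bias: when strata differ in prognosis and also in allocation ratio, dropout or censoring, an analysis that omits them estimates the wrong quantity.

When the strata are observed, model-robust theory is well developed. Bugni et al. (2018, 2019) treat linear estimators. Wang et al. (2023) show that M-estimators and the Kaplan–Meier estimator have the same influence functions under simple, stratified and biased-coin randomization, and they compute the variance reduction due to the design. Armstrong (2022) shows that such designs do not improve on the efficiency bounds for independent sampling. In all of this work, the dependence created by balancing affects at most the variance.

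Much less is known when the strata are unobserved. Wang et al. (2023) meet this situation in one of their trials and note that their variance estimator becomes conservative. Zhang (2023) constructs tests with asymptotically exact level when design covariates are unavailable to the analyst. These results concern settings in which omitting the strata causes no bias. When it does cause bias, valid inference is generally considered infeasible (Titiunik, 2020), unless there is outside information such as proxies for the confounder (Miao et al., 2018).

We show that balancing itself supplies the missing information. A stretch of enrollment with unusually many participants from one stratum contains extra treated participants and extra controls from that stratum, in a fixed ratio. The joint fluctuations of the two arms therefore reveal which kinds of treated and control participants belong together. Our main result is that these fluctuations determine all of the stratum-specific distributions. We then show how accurately treatment effects can be recovered from a single trial.

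The closest identification results that we know concern other latent structures. Nonparametric hidden Markov models are identified when their emission distributions are linearly independent or distinct (Gassiat et al., 2016; Alexandrovich et al., 2016). In a stratified trial, exponentially many hidden states share only $2K$ emission distributions. Mixtures are identified from groups of observations known to share a component (Vandermeulen and Scott, 2019), but we observe no groups. Seroussi et al. (2012) separate interleaved processes with disjoint alphabets, whereas our strata may overlap arbitrarily.

Section 2 describes two motivating settings and Section 3 gives the assumptions. Section 4 states the identification theorem. Section 5 treats stratum-adjusted effects, and Section 6 gives minimax rates for marginal effects. Limitations are discussed in Section 7. All proofs are in the Supplementary Material that follows.

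## 2 Two settings with unobserved strata

### 2.1 Dropout that differs by site

The trial NIDA-CTN-0044 was stratified by treatment site, among other variables. Site was absent from the data analyzed by Wang et al. (2023), and 18–19% of outcomes were missing. Their missing at random assumption conditions on the randomization strata. If dropout and outcomes both vary by site, it can fail once site is removed. The same concern applies to censoring in their time-to-event analysis.

### 2.2 Allocation ratios that differ by site

Suppose two equally large sites treat $1/4$ and $3/4$ of their participants. Nobody at the first site recovers, everybody at the second recovers, and treatment has no effect. The recovery rates are then $3/4$ under treatment and $1/4$ under control.

If assignments are independent coin flips, the unlabeled data have exactly the distribution of a one-site trial with treatment effect $1/2$. If each site uses permuted blocks, the estimator in Example 2 below converges to the true effect, zero.

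## 3 Definitions and assumptions

### 3.1 Data generating distributions

Participants are indexed by $i=1,\dots,n$ in order of enrollment. Participant $i$ belongs to stratum $S_i$, which takes at most $K$ values. Let $Z_i(a)$ be the record that would be collected under assignment to arm $a\in\{0,1\}$. For example, $Z(a)=(X,M(a),M(a)Y(a))$, where $X$ holds baseline covariates, $Y(a)$ is the potential outcome and $M(a)$ indicates that it is not missing.

The analyst observes the ordered sequence $O_i=(A_i,Z_i(A_i))$, where $A_i$ is the assigned arm. The strata $S_i$ are not observed.

**Assumption 1.** The vectors $(S_i,Z_i(0),Z_i(1))$ are independent and identically distributed.

Write $p_s=P(S=s)>0$. Let $P_{sa}$ be the distribution of $(a,Z(a))$ given $S=s$, and let $P_{sa}f$ denote the expectation of $f$ under it.

### 3.2 Randomization procedures

Each stratum has a random list $A_{s,1},A_{s,2},\dots$, and its $j$th participant receives the $j$th entry. The lists are independent of one another and of the participants. Stratum $s$ has allocation ratio $\pi_s\in(0,1)$ and imbalance
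$$D_s(j)=\sum_{l\le j}(A_{s,l}-\pi_s).$$

**Assumption 2.** There is a constant $C_0$ such that $E[D_s(j)]=0$ and $E[\exp(|D_s(j)|/C_0)]\le C_0$ for all $s$ and $j$.

This holds for permuted blocks of fixed or bounded random size, for rotation from a uniformly random starting point, and for the biased coin of Efron (1971); see Lemma 2 for the last case. It fails for simple randomization. Different strata may use different procedures.

### 3.3 Targets of inference

Our basic target is the mixing distribution
$$\mathcal G=\sum_s p_s\,\delta_{(\pi_s,P_{s0},P_{s1})}.$$
Knowing $\mathcal G$ is the same as knowing the distribution of $(S,O)$, up to renaming strata and merging identical ones. The estimands below are all functions of $\mathcal G$.

## 4 Main result

For a bounded function $f$ of one observation, define
$$\gamma_s(f)=(P_{s1}e^f)^{\pi_s}(P_{s0}e^f)^{1-\pi_s},\qquad \Phi(f)=\sum_sp_s\gamma_s(f).$$

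**Theorem 1.** *Suppose Assumptions 1 and 2 hold.*

*(a) For every $n$ and every real $f$ with $\|f\|_\infty\le 1/(2C_0)$,*
$$\Phi(f)^n\le E\exp\Big\{\sum_{i=1}^nf(O_i)\Big\}\le C_0^K\,\Phi(f)^n. \tag{1}$$

*(b) Any two models that give the same distribution to $(O_1,O_2,\dots)$ have the same $\mathcal G$. The models may differ in their numbers of strata and in their randomization procedures.*

**Corollary 1.** *Under Assumptions 1 and 2, the following are identified without stratum labels.*

*(a) The mean $E[Y(a)]$ of an integrable outcome, if $M(a)$ is independent of $Y(a)$ given $(S,X)$ and $P(M(a)=1\mid S,X)>0$. This includes complete data with unknown, unequal allocation ratios.*

*(b) The survival curve $P(Y(a)>t)$ for $t\le\tau$, if censoring is independent of $Y(a)$ given $(S,X)$ and the conditional probability of remaining at risk beyond $\tau$ is positive.*

The corollary follows by applying the usual identification formulas within each stratum and averaging over $\mathcal G$.

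The idea behind Theorem 1 is visible in (1). Under simple randomization, the expectation in (1) is the $n$th power of
$$\sum_sp_s\{\pi_sP_{s1}e^f+(1-\pi_s)P_{s0}e^f\}.$$
This expression is linear in the stratum distributions, so it reveals only their mixture. Balancing replaces each arithmetic mean by a geometric mean, a comparison familiar from Hoeffding (1963). Since every Taylor coefficient of $(1+x)^\pi$ is nonzero for $0<\pi<1$, the geometric means reveal every moment of $\mathcal G$.

The earlier variance theory corresponds to the second-order term. For vector-valued $f$, put $\bar f_s=\pi_sP_{s1}f+(1-\pi_s)P_{s0}f$. The Hessian of $z\mapsto\log\Phi(z^\top f)$ at zero is
$$\Gamma=\sum_sp_s\{\pi_s\operatorname{Var}_{s1}f+(1-\pi_s)\operatorname{Var}_{s0}f\}+\operatorname{Var}(\bar f_S), \tag{2}$$
where $\operatorname{Var}_{sa}$ is the variance under $P_{sa}$. When the allocation ratio is common and $f$ is an influence function, (2) is the asymptotic variance in Theorem 1 of Wang et al. (2023).

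## 5 Stratum-adjusted estimators for continuous and binary outcomes

### 5.1 Examples

Several standard stratified analyses depend only on quantities of the form
$$H(u,v)=\sum_sp_s\pi_s(1-\pi_s)(P_{s1}u)(P_{s0}v),$$
where $u$ and $v$ are bounded. Take $f=(Au,(1-A)v)^\top$. Its two components have zero covariance within each arm, so (2) gives
$$H(u,v)=\Gamma_{12}+E[Au]\,E[(1-A)v]. \tag{3}$$

We estimate $\Gamma$ by the classical method of batch means (Carlstein, 1986). Divide the participants into $B=\lfloor n/m\rfloor$ consecutive batches of size $m$. Let $T_j$ be the sum of $f(O_i)$ over batch $j$, let $\bar T$ be the average of these sums, and set
$$\widehat\Gamma=\frac1{Bm}\sum_{j=1}^B(T_j-\bar T)(T_j-\bar T)^\top.$$
Substituting $\widehat\Gamma$ and $\bar T/m$ into (3) defines $\widehat H(u,v)$.

**Example 1.** For a binary outcome, the labeled estimator of Mantel and Haenszel (1959) targets
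$$\frac{H(Y,1-Y)}{H(1-Y,Y)}.$$
Replacing $H$ by $\widehat H$ removes the need for labels. If outcomes are missing at random given $S$, use $MY$ and $M(1-Y)$ in place of $Y$ and $1-Y$. The ratio still equals the within-stratum odds ratio whenever that is common to all strata.

**Example 2.** For a bounded outcome that is missing at random given $S$,
$$\frac{H(MY,M)-H(M,MY)}{H(M,M)}$$
is an average of the stratum-specific treatment effects, with weights proportional to $p_s\pi_s(1-\pi_s)(P_{s1}M)(P_{s0}M)$. With complete data, it is the target of the regression on treatment and stratum indicators. It too is estimated by substituting $\widehat H$.

### 5.2 Asymptotic results for Examples 1 and 2

**Theorem 2.** *Let the model depend on $n$ and satisfy Assumptions 1 and 2 with a fixed $C_0$. Let $f$ be a fixed bounded vector-valued function, and suppose $\Gamma\to\Gamma_\infty$. If $m/n\to0$ and $Kn/m^2\to0$, then $\bar T/m-E[f(O_1)]=O_p(n^{-1/2})$ and*
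$$\sqrt B\,(\widehat\Gamma-\Gamma)\xrightarrow{d}\mathbb W.$$
*Here $\mathbb W$ is a centered Gaussian matrix with the same covariances as $UU^\top$ for $U\sim N(0,\Gamma_\infty)$.*

A suitable $m$ exists whenever $K=o(n)$, however small some strata are. The limiting covariance of entries $(i,j)$ and $(k,l)$ is consistently estimated by $\widehat\Gamma_{ik}\widehat\Gamma_{jl}+\widehat\Gamma_{il}\widehat\Gamma_{jk}$. The delta method then gives confidence intervals in both examples, provided the denominators and limiting variances stay away from zero. We do not claim that the rate $\sqrt B$ is optimal.

## 6 Marginal effects with missing or time-to-event outcomes

### 6.1 Notation and assumptions

Fix an arm $a$ and functions $0\le u_j\le v_j\le1$. We consider the estimand
$$\psi=\sum_sp_s\prod_{j=1}^J\frac{P_{sa}u_j}{P_{sa}v_j}. \tag{4}$$

**Example 3.** If $Y\in[0,1]$ is missing at random given $S$, then $J=1$, $u_1=MY$ and $v_1=M$ give $\psi=E[Y(a)]$.

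**Example 4.** Suppose failure and censoring are recorded at visits $1,2,\dots$ and are independent given $S$. Let $v_j$ indicate being at risk at visit $j$, and let $u_j$ indicate being at risk and not failing at that visit. Then $\psi=P(Y(a)>J)$.

Fix a finite collection of permuted-block and biased-coin designs, and let $L$ be the number of distinct allocation ratios in it. Fix $\varepsilon\in(0,1/3]$. Let $\mathcal P_K$ consist of the models satisfying Assumption 1 in which:

- each stratum uses some unknown member of the collection;
- $p_s\ge1/K$ for every stratum, so that there are at most $K$ strata;
- $P_{sa}v_j\ge\varepsilon$ for all $s$ and $j$.

The minimax risk without labels is
$$\mathcal R_n(K)=\inf_{\widehat\psi}\ \sup_{\mathcal P_K}E\big|\widehat\psi(O_1,\dots,O_n)-\psi\big|,$$
where randomized estimators are allowed. From here on, $c$ and $C$ denote positive constants that may change between appearances. In this section and its proofs they depend only on the collection of designs, $J$ and $\varepsilon$.

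### 6.2 Minimax rates

**Theorem 3.** *(a) For $n\ge3$ and $m=\lceil K\log^2n\rceil$,*
$$\mathcal R_n(K)\le\min\Big\{(Cm)^{2JK+L}\,n^{-1/2},\ \ C\,n^{-c/\log m}\Big\}.$$

*(b) Consider Example 3, or Example 4 with $J\ge2$, and suppose the collection contains a permuted-block design. For all large $n$ and all $(\log n)^6\le K\le n$,*
$$\mathcal R_n(K)\ge n^{-C/\log K}.$$
*This remains true if the analyst knows that there are $K$ equally likely strata and that all of them use that design.*

**Corollary 2.** *In the setting of Theorem 3(b):*

*(a) If $K=o(\log n/\log\log n)$, then $\mathcal R_n(K)=n^{-1/2+o(1)}$.*

*(b) If $(\log n)^6\le K\le n$, then $n^{-C/\log K}\le\mathcal R_n(K)\le Cn^{-c/\log K}$ for large $n$.*

*(c) $\mathcal R_n(K)\to0$ if and only if $\log K/\log n\to0$.*

The corollary uses only Theorem 3, the parametric lower bound for one stratum, and the fact that $\mathcal P_K$ increases with $K$. The same rates hold for the difference between arms, because the lower-bound construction leaves one arm unchanged.

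With few strata, losing the labels thus costs almost nothing in rate. With $(\log n)^6$ strata or more, no polynomial rate is attainable. This deterioration is due to missingness or censoring. With complete data and unknown allocation ratios, Lemma 3 estimates $E[Y(a)]$ with error at most $(Cm)^Ln^{-1/2}$.

The upper bound estimates the Taylor coefficients of $\Phi$ and approximates (4) by a polynomial. The lower bound compares two sets of strata with matching moments. This pairing of approximation and moment matching comes from Lepski et al. (1999), and our interpolation argument for small $K$ is in the spirit of Wu and Yang (2020).

The main difficulty in the lower bound is that each stratum contributes many observations over the whole trial. We first compare short stretches of enrollment by an orthogonal expansion, as Han and Niles-Weed (2024) do for permutation mixtures. We then show that the distant past barely helps to predict the next block, by adapting the two-copy exchange argument of van den Berg (1993).

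## 7 Discussion

Balanced assignment changes what can be learned from a trial when the strata are lost. Enrollment order is therefore worth retaining when data are shared. For the estimators in Section 5, totals from consecutive batches suffice. Conversely, deleting a site variable does not remove all information about how outcomes vary between sites.

Assumption 1 matters more here than in a labeled analysis, because drift in the patient population also creates covariance between batch totals. Our results address only variables within which assignment was balanced. The estimators in Theorem 3 establish rates, and we have not studied their performance at usual trial sizes.

Three questions remain open: the constant in the exponent in Corollary 2(b), the location of the transition between $\log n/\log\log n$ and $(\log n)^6$ strata, and the lower bound when every stratum uses a biased coin.

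# Supplementary Material

## A Proof of Theorem 1

(a) Let $n_s$ be the number of participants in stratum $s$, and put $\ell_s=\log(P_{s1}e^f/P_{s0}e^f)$. Given the strata and the lists, the records are independent. Stratum $s$ has $n_s\pi_s+D_s(n_s)$ treated participants. Hence
$$E\Big[e^{\sum_if(O_i)}\,\Big|\,\text{strata, lists}\Big]=\prod_s\gamma_s(f)^{n_s}e^{\ell_sD_s(n_s)}. \tag{5}$$
Since $|\ell_s|\le1/C_0$, Jensen's inequality and Assumption 2 give $1\le E[e^{\ell_sD_s(j)}]\le C_0$ for every $j$. Average (5) over the independent lists, and then use $E\prod_i\gamma_{S_i}(f)=\Phi(f)^n$.

(b) Taking $n$th roots in (1) shows that the two models have the same $\Phi(f)$ for all sufficiently small $f$. For a bounded vector-valued function $u$, take
$$f=A\{t+\log(1+x^\top u)\}+(1-A)\log(1+y^\top u),$$
with $t,x,y$ near zero. Then
$$\Phi(f)=\sum_sp_se^{t\pi_s}(1+x^\top P_{s1}u)^{\pi_s}(1+y^\top P_{s0}u)^{1-\pi_s}.$$
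In multi-index notation, the coefficient of $t^rx^\alpha y^\beta$ is
$$\frac{|\alpha|!\,|\beta|!}{r!\,\alpha!\,\beta!}\sum_sp_s\pi_s^r\binom{\pi_s}{|\alpha|}\binom{1-\pi_s}{|\beta|}(P_{s1}u)^\alpha(P_{s0}u)^\beta. \tag{6}$$

By taking linear combinations over $r$, we may replace $\pi_s^r$ by any polynomial in $\pi_s$. The binomial coefficients are nonzero, and the two models together have finitely many allocation ratios. Interpolating at those ratios lets us cancel the binomial coefficients. The bounded vector $(\pi_S,P_{S1}u,P_{S0}u)$ therefore has the same mixed moments, and hence the same distribution, in both models.

Finally, choose the components of $u$ to be indicators that separate the finitely many distinct measures $P_{sa}$ occurring in either model. This gives equality of the mixing distributions. ∎

## B Proof of Theorem 2

We first bound the imbalance over a stretch of enrollment. Constants in this section depend on $C_0$ and $f$.

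**Lemma 1.** *For any interval $I$ of participants and any function $|g|\le1$,*
$$E\Big[\Big\{\sum_{i\in I}(A_i-\pi_{S_i})g(S_i)\Big\}^2\Big]\le CK.$$

*Proof.* Given the strata, the sum has the form $\sum_sg(s)\{D_s(j_s')-D_s(j_s)\}$. Its terms are independent and centered, with bounded variances. ∎

We use the following martingale central limit theorem (Hall and Heyde, 1980, Theorem 3.2). If martingale differences $X_{ni}$ satisfy $\sum_iX_{ni}^2\to\sigma^2$ in probability for a constant $\sigma^2$, and $E\max_iX_{ni}^2\to0$, then $\sum_iX_{ni}\xrightarrow{d}N(0,\sigma^2)$.

*Proof of Theorem 2.* The assumptions imply $m\to\infty$, $B\to\infty$ and $KB/m\to0$. Let $\mu=E[\bar f_S]=E[f(O_1)]$. Following Bugni et al. (2018), separate out the imbalance:
$$f(O_i)-\mu=\eta_i+(A_i-\pi_{S_i})(P_{S_i1}f-P_{S_i0}f),$$
where
$$\eta_i=f(O_i)-P_{S_iA_i}f+\bar f_{S_i}-\mu.$$
The $\eta_i$ are bounded martingale differences for the filtration generated by all the lists and by the strata and observations of the first $i$ participants. Together with Lemma 1, this proves the claim about $\bar T/m$.

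Let $U_j=m^{-1/2}\sum_{i\in\text{batch }j}\eta_i$. Lemma 1 and the Cauchy–Schwarz inequality give
$$\widehat\Gamma=\frac1B\sum_jU_jU_j^\top+O_p\big(\sqrt{K/m}+1/B\big),$$
and the remainder is $o_p(B^{-1/2})$.

The same decomposition applies to $\eta_i\eta_i^\top$, which is a bounded function of $(S_i,O_i)$ with mean $\Gamma$. Thus, for every interval $I$,
$$E\Big\|\sum_{i\in I}\eta_i\eta_i^\top-|I|\,\Gamma\Big\|^2\le C(|I|+K). \tag{7}$$
Define $W_j=U_jU_j^\top-m^{-1}\sum_{i\in\text{batch }j}\eta_i\eta_i^\top$. These are martingale differences in $j$, and (7) yields
$$\sqrt B\,(\widehat\Gamma-\Gamma)=B^{-1/2}\sum_jW_j+o_p(1).$$

By Azuma's inequality, each moment of $W_j$ given the past is bounded by a constant. Take any sequence of batches $j=j_n$. Apply the martingale central limit theorem within that batch, conditionally on the past, using (7). The conditional law of $W_j$ converges weakly in probability to that of $UU^\top-\Gamma_\infty$.

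The moment bounds then imply that the conditional covariances of $W_j$ converge in $L^1$, uniformly in $j$. Since fourth moments are bounded, the average of the squares of any linear functional of $W_1,\dots,W_B$ converges in probability to the corresponding variance. A second application of the martingale central limit theorem completes the proof. ∎

## C Proof of Theorem 3(a)

Lemma 2 gives the mixing properties of the lists. Lemma 3 estimates the moments of $\mathcal G$ with explicit dependence on their order.

**Lemma 2.** *A permuted-block or biased-coin list is generated by an irreducible Markov chain $\xi_0=o,\xi_1,\dots$, with transition operator $\mathsf T$ and stationary law $\nu$, such that $D(j)=d(\xi_j)$ for a function $d$. Moreover,*
$$\sum_x\sqrt{\nu(x)}\,e^{c|d(x)|}<\infty,\qquad \|e^{t(\mathsf T-I)}h\|_{L^2(\nu)}\le e^{-ct}\|h\|_{L^2(\nu)}\quad\text{whenever }\nu h=0.$$

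*Proof.* For blocks, the state records how many assignments to each arm have been used in the current block. This chain is finite. For the biased coin, the state is the difference between the arm sizes. The deterministic coin is a block design of size two. Otherwise, detailed balance gives $\nu(x)\asymp r^{|x|}$ for some $0<r<1$. This proves the summability claim.

By differentiating the squared norm, the decay claim follows from
$$\operatorname{Var}_\nu h\le C\,E_\nu[\{h(\xi_1)-h(\xi_0)\}^2].$$
This holds for every finite irreducible chain. For the biased coin and $x>0$, the Cauchy–Schwarz inequality gives
$$\{h(x)-h(0)\}^2\le Cr^{-x/2}\sum_{0\le y<x}r^{y/2}\{h(y+1)-h(y)\}^2.$$
Multiply by $r^x$, sum over $x>0$, and treat $x<0$ in the same way. ∎

The law of $\xi_j$ is at most $\nu/\nu(o)$ for every $j$. With the symmetry of the biased coin, this also verifies Assumption 2 for that design.

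**Lemma 3.** *Let $g=(u_1,\dots,u_J,v_1,\dots,v_J)^\top$ and $\mu_\alpha=\sum_sp_s(P_{sa}g)^\alpha$. With $m=\lceil K\log^2n\rceil$, there are estimators such that, for all $\alpha\ne0$,*
$$\sup_{\mathcal P_K}E|\widehat\mu_\alpha-\mu_\alpha|\le(Cm)^{|\alpha|+L-1}n^{-1/2}.$$

*Proof.* Take $a=1$ without loss of generality. We may assume $6m\le n$, since the bound is otherwise trivial. We truncate all estimates to $[0,1]$, so an exceptional event adds at most its probability to the risk.

*Nearly independent windows.* Give the participants artificial arrival times from an independent unit-rate Poisson process. The strata then have independent Poisson arrival processes with rates $p_s$. Use the windows $(3jm-2m,3jm]$ for $j=1,\dots,B$, where now $B=\lfloor n/(6m)\rfloor$. They involve only the first $n$ participants, except with probability $O(1/n)$.

Each window is preceded by a gap of length $m$. By Lemma 2, a list that enters a gap in state $x$ leaves it within total variation distance $e^{-cmp_s}/\sqrt{\nu(x)}$ of $\nu$. Averaging over $x$ bounds this by $Ce^{-c\log^2n}$. Summing over strata and windows, we may treat the windows as independent, with stationary initial states, at a cost of $O(1/n)$ in total variation.

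*The generating function.* Let $f$ be complex-valued with $\|f\|_\infty\le c_0/m$, where $c_0$ is small. Define $\gamma_s$ and $\ell_s$ using principal logarithms. Let $F_t(f)$ be the stationary expectation of $\exp\sum f(O_i)$, where the sum is over a period of length $t\le2m$.

Put $\tau=tp_s$. Summing (5) over the Poisson number of arrivals shows that stratum $s$ contributes the factor
$$e^{\tau(\gamma_s-1)}\,\nu\big(e^{-\ell_sd}\,e^{\tau\gamma_s(\mathsf T-I)}e^{\ell_sd}\big)
=e^{\tau(\gamma_s-1)}\big\{\nu(e^{-\ell_sd})\,\nu(e^{\ell_sd})+O(e^{-c\tau})\big\}.$$
The equality uses Lemma 2, $\|\mathsf T-I\|\le2$ and $\tau|\gamma_s-1|\le C$. The first term in braces is close to one and does not depend on $t$. It cancels in the ratio $F_{2m}/F_m$, so
$$\Phi(f)=1+\frac{\log F_{2m}(f)-\log F_m(f)}m+O(1/n). \tag{8}$$

*Estimating the generating function.* Let $\widehat F_{2m}$ and $\widehat F_m$ be the empirical averages over the windows and over their first halves. Let $N_j$ be the number of participants in window $j$. For small $c_0$, the variable $e^{c_0N_j/m}$ has mean at most $1.1$ and bounded variance. Its average over windows is at most $1.2$ on an event $\mathcal E$ of probability at least $1-C/B$.

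On $\mathcal E$, both empirical generating functions lie within $0.2$ of one, simultaneously for all the functions $f$ under consideration. Define $\widehat\Phi$ by substituting them into (8). Their variances are at most $C/B$, so
$$E\big[|\widehat\Phi(f)-\Phi(f)|\,1_{\mathcal E}\big]\le Cn^{-1/2}.$$

*Extracting the moments.* Take $f=A\{t+\log(1+x^\top g)\}$. On $\mathcal E$, the function $\widehat\Phi$ is analytic in $(t,x)$ on a polydisc of radius $c/m$. By Cauchy's integral formula, its coefficient of $t^rx^\alpha$ estimates (6), with $u=g$ and $\beta=0$, with expected error at most $(Cm)^{r+|\alpha|}n^{-1/2}$.

For $j\ge1$ we have $|\binom\pi j|\ge\pi(1-\pi)/j^2$. Hence the polynomial of degree less than $L$ that equals $1/\binom{\pi}{|\alpha|}$ at the $L$ possible ratios has coefficients bounded by $C|\alpha|^2$. The corresponding linear combination of the estimates for $r<L$ estimates $\mu_\alpha$ with the stated error. ∎

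*Proof of Theorem 3(a).* For the second bound, replace each reciprocal in (4) by the polynomial $q(x)=\sum_{i<k}(1-x)^i$. Since $xq(x)=1-(1-x)^k$, this changes $\psi$ by at most $J(1-\varepsilon)^k$. The result is a linear combination of moments with $0<|\alpha|\le Jk$, whose coefficients have absolute sum at most $2^{Jk}$. By Lemma 3,
$$\mathcal R_n(K)\le J(1-\varepsilon)^k+(Cm)^{Jk+L}n^{-1/2}.$$
Take the largest $k\ge1$ for which the last term is at most $n^{-1/4}$. Then $k\ge c\log n/\log m$, which gives the bound. If there is no such $k$, then $\log n/\log m$ is bounded and the claim is trivial.

For the first bound, consider two models in $\mathcal P_K$. For each $j$, let $x_1,x_2,\dots$ be the at most $2K$ values of $P_{sa}v_j$ in the two models. The polynomial
$$q_j(x)=\frac{1-\prod_i(1-x/x_i)}x$$
equals $1/x$ at these values. Its degree is less than $2K$, and its coefficients have absolute sum at most $(1+1/\varepsilon)^{2K}$. Substituting it into (4) for both models gives
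$$|\psi-\psi'|\le C^K\max_{0<|\alpha|\le2JK}|\mu_\alpha-\mu_\alpha'|.$$
Choose a model in $\mathcal P_K$ that minimizes, to within $n^{-1/2}$, the maximum distance between these moments and their estimates, and report its value of $\psi$. There are at most $C^K$ moments, so Lemma 3 and the triangle inequality give the first bound. ∎

## D Proof of Theorem 3(b)

Take $a=1$ and $K$ equally likely strata, all using the given design with block size $b$. Control records have the same distribution in every stratum. In a stratum with parameter $\theta\in[-1/2,1/2]$, treated records satisfy
$$P(M=1,Y=1)=\tfrac14,\quad P(M=1,Y=0)=\tfrac38(1-\theta),\quad P(M=0)=\tfrac38(1+\theta). \tag{9}$$
These probabilities arise from independent binary variables $M(1)$ and $Y(1)$ with means $(5-3\theta)/8\ge7/16$ and $2/(5-3\theta)$.

For Example 4, let $M=0$ mean censoring at visit 1 and let $Y=0$ mean failure at visit 2, with no other failure or censoring through visit $J$. The two problems then coincide.

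Call a stratum or block *null* if its parameter is zero, and let $P_0$ be the law of the records of a null block. The records $z$ of a block with parameter $\theta$ have density $1+h_\theta(z)$ relative to $P_0$. The function $h_\theta$ is a polynomial in $\theta$ of degree at most $b$, and
$$h_0=0,\qquad \int h_\theta\,dP_0=0,\qquad |h_\theta|\le2^b.$$

Choose $c_1>0$ so that a Poisson variable of any mean is divisible by $b$ with probability at least $4c_1$. Set
$$k=\Big\lceil\frac{42\,b\log n}{\log K}\Big\rceil,\qquad R=\lfloor c_1K\rfloor,\qquad G=\Big\lfloor\frac R{2k}\Big\rfloor.$$
For $\boldsymbol\theta\in[-1/2,1/2]^k$, form a model in which each of $G$ groups of $k$ strata has parameters $\theta_1,\dots,\theta_k$. All other strata are null. The theorem rests on the following lemma.

**Lemma 4.** *Suppose every symmetric polynomial of degree less than $k$ has the same value at $\boldsymbol\theta$ and $\boldsymbol\theta'$. Then the total variation distance between the two laws of $(O_1,\dots,O_n)$ tends to zero, uniformly over $(\log n)^6\le K\le n$.*

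*Proof.* Throughout, $n$ is large, so that $k\le\log n$.

**Step 1: reduction to independent labels.** Let each stratum enroll according to a unit-rate Poisson process. At least $n$ participants arrive by time $T=2n/K$, except with probability $O(1/n)$. Give the analyst every block opened by time $T$, including the arrival times, assignments and records of all its members, but not its stratum. This can only add information.

A block is *open* from its first arrival to its last. Its duration has a Gamma distribution with mean $b-1$. A stratum with no open block is *free*, and it opens a new block at rate one. The number of free strata, $V(t)$, equals $K$ minus the number of open blocks.

We have $V(t)\ge R$ throughout $[0,T]$, except with probability $Cne^{-cK}$. Indeed, on a time grid of spacing $c_1/2$, Chernoff bounds give $V\ge2c_1K$ at every grid point and at most $c_1K$ arrivals between consecutive points.

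Now define an auxiliary process. Blocks open at Poisson rate $R$ and receive independent uniform labels in $\{1,\dots,R\}$. The first $Gk$ labels represent the strata in the groups. A block with one of these labels is *accepted* if no earlier accepted block with the same label is still open. An accepted block receives that stratum's parameter, and every other block is null.

Add further null blocks at rate $V(t)-R$, where $V(t)$ is again $K$ minus the total number of open blocks. Stop if $V(t)<R$. Until that time, each free stratum in a group opens blocks at rate one, and the remaining blocks open at a rate equal to the number of other free strata. We have thus reproduced the trial. The addition uses neither labels nor parameters, so it suffices to compare the two unlabeled auxiliary processes.

In the auxiliary process, different labels generate independent streams. We may therefore change one group at a time and discard the streams of the other groups. Since $G\le n$, it suffices to prove a total variation bound of $O(n^{-2})$ for one group. There are then $N=R-(G-1)k\asymp K$ labels, of which $1,\dots,k$ belong to the group.

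**Step 2: short windows are indistinguishable.** Condition on the blocks' arrival times and assignments, which we call the *schedule*. Its law does not depend on $\boldsymbol\theta$. Number the blocks by opening time. Their labels $\lambda_j$ are independent and uniform on $\{1,\dots,N\}$. Put $\sigma_j=\lambda_j$ for accepted blocks and $\sigma_j=0$ otherwise, and set $\theta_0=0$.

Let $w=C_2\log^3n$, with $C_2$ chosen in Step 3. Let $W_j$ contain the blocks opened before block $j$ and less than $w$ time units earlier. Except with probability $O(n^{-3})$, the schedule has at most $4n$ blocks and satisfies $|W_j|+1\le4Nw$ for every $j$. Fix such a schedule.

The density of the records in $W_j\cup\{j\}$ is
$$\sum_{I\subseteq W_j\cup\{j\}}E\prod_{i\in I}h_{\theta_{\sigma_i}}(z_i),$$
where the expectation is over labels. Terms with different $I$ are orthogonal under the product of the laws $P_0$. Each term is a symmetric polynomial in $\boldsymbol\theta$ of degree at most $b|I|$, so it is the same in both models when $b|I|<k$. Its absolute value is at most $(2^bk/N)^{|I|}$, since all labels in $I$ must be at most $k$ for the product to be nonzero.

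Also,
$$4Nw\,(2^bk/N)^2\le C(\log n)^5/K\le K^{-1/7}. \tag{10}$$
The $L^2$ distance between the two densities, and hence their $L^1$ distance, is therefore at most
$$2\Big(\sum_{l\ge k/b}K^{-l/7}\Big)^{1/2}\le4K^{-k/(14b)}\le4n^{-3}. \tag{11}$$

**Step 3: two copies of the labels have short clusters.** Draw an independent second set of labels $\widetilde\lambda_j$ on the same schedule, with corresponding values $\widetilde\sigma_j$. Say that a block *carries* $s\le k$ if either of its labels is $s$. Join two blocks if their open intervals overlap and they carry a common $s$. Call a block *double* if both its labels are at most $k$.

Let $\mathcal C_j$ be the event that the connected component of $j$, in the graph on blocks $1,\dots,j$, is not contained in $W_j\cup\{j\}$. We claim that, without conditioning on the schedule,
$$P\Big(\bigcup_j\mathcal C_j\Big)\le n^{-15}. \tag{12}$$
For suitable constants, each of the following fails with probability $O(n^{-16})$.

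1. Every block has duration at most $d_n=C\log n$. This follows from the Gamma tail bound.

2. For each $s\le k$, every connected union of intervals of blocks that carry $s$ and have duration at most $d_n$ has length at most $C\log^2n$. To see this, note that such blocks open at Poisson rate at most two. Any given time is uncovered with probability at least $e^{-2(b-1)}$, and these events are independent on a grid of spacing $2d_n$. A union bound excludes runs of $C\log n$ covered grid points.

3. Every interval of length $w$ contains fewer than $20\log n$ openings of double blocks. These open at rate $k^2/N$. By (10), their expected number in an interval of length $2w$ is at most $1/e$, so the Poisson tail bound and a union bound apply.

Suppose all three statements hold and $\mathcal C_j$ occurs. Follow a self-avoiding path from $j$ until it first leaves $W_j\cup\{j\}$. The label shared along the path can change only at a double block. The intervals on the path therefore cover a connected set of length at most $C\log^3n$, where $C$ does not depend on $C_2$. Yet this set contains two times at least $w$ apart. Taking $C_2>C$ proves (12).

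By Markov's inequality, we may exclude further schedules of total probability $n^{-3}$ and assume that $P(\mathcal C_j\mid\text{schedule})\le n^{-12}$ for all $j$.

**Step 4: the distant past is forgotten.** Fix $j$. Let $x$ denote the labels of the blocks preceding $W_j\cup\{j\}$, and let $z$ denote the records in $W_j$. For $s=0,\dots,k$, define
$$q_x^s(z)=E\Big[1\{\sigma_j=s\}\prod_{i\in W_j}\{1+h_{\theta_{\sigma_i}}(z_i)\}\,\Big|\,x\Big],\qquad q_x=\sum_sq_x^s.$$
Let $q^s$ and $q$ be their averages over $x$. Put
$$e_j=E\sum_s\Big|\frac{q_x^s}{q_x}-\frac{q^s}q\Big|=E_x\int\sum_s\Big|q_x^s-\frac{q_xq^s}q\Big|,$$
where integrals are taken under the product of the laws $P_0$.

Given $x$ and $z$, the records $z_j$ are independent of the records preceding the window. By convexity, $e_j$ bounds the expected total variation distance between the law of $z_j$ given all earlier records and its law given only the records in $W_j$.

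Splitting the integral according to whether $q<\delta$ gives
$$e_j\le2\delta+\delta^{-1}E_{x,\widetilde x}\int\sum_s\big|q_x^sq_{\widetilde x}-q_xq_{\widetilde x}^s\big|, \tag{13}$$
where $\widetilde x$ comes from the second copy of the labels. The difference in (13) equals
$$E\big[(1\{\sigma_j=s\}-1\{\widetilde\sigma_j=s\})\,\Xi\mid x,\widetilde x\big],\qquad
\Xi=\prod_{i\in W_j}\{1+h_{\theta_{\sigma_i}}(z_i)\}\{1+h_{\theta_{\widetilde\sigma_i}}(z_i)\}.$$

When $\mathcal C_j$ does not occur, exchange $\lambda_i$ and $\widetilde\lambda_i$ throughout the component of $j$. The graph depends only on the unordered pairs of labels. The exchange is therefore a measure-preserving involution, and it leaves $x$ and $\widetilde x$ unchanged.

Acceptance depends only on earlier overlapping blocks with the same label, all of which lie in the same component. By induction over opening times, the exchange swaps $\sigma_i$ with $\widetilde\sigma_i$ on the component of $j$ and changes nothing elsewhere. It thus preserves $\Xi$ and reverses the sign of the difference of indicators. Only $\mathcal C_j$ contributes to the expectation.

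Let $Q$ be the number of double blocks in $W_j$. Then $\int\Xi\le(1+4^b)^Q$. Since $Q$ is binomial with success probability $k^2/N^2$, (10) gives $E[(1+4^b)^{2Q}]\le4$. By the Cauchy–Schwarz inequality, the expectation in (13) is at most
$$2E\big[1_{\mathcal C_j}(1+4^b)^Q\big]\le4n^{-6}.$$
Taking $\delta=n^{-3}$ gives $e_j\le6n^{-3}$. The same bound holds under $\boldsymbol\theta'$.

**Step 5: the whole sequence.** Let $\mathbb P$ and $\mathbb P'$ be the two laws of the records given the schedule. Let $\mathbb Q$ generate each $z_j$ in turn from its $\mathbb P$-conditional law given the records in $W_j$.

The total variation distance between two sequential laws is at most the sum of the expected distances between their successive conditional laws. The expectations may be taken under either law. Step 4 therefore gives $\mathrm{TV}(\mathbb P,\mathbb Q)=O(n^{-2})$.

To compare $\mathbb P'$ with $\mathbb Q$, take expectations under $\mathbb P'$ and apply Step 4 to $\boldsymbol\theta'$. It remains to compare the two conditional laws of $z_j$ given the window. Their expected distance is at most twice the distance between the joint laws on $W_j\cup\{j\}$, which is $O(n^{-3})$ by (11). Hence $\mathrm{TV}(\mathbb P',\mathbb Q)=O(n^{-2})$. The triangle inequality and averaging over schedules give the bound required in Step 1. ∎

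*Proof of Theorem 3(b).* Let $\phi(x)=T_k(2x)$, where $T_k$ is the Chebyshev polynomial of degree $k$. Let $\boldsymbol\theta$ and $\boldsymbol\theta'$ list the roots of $\phi$ and $\phi-1$, with multiplicity. All these roots lie in $[-1/2,1/2]$. The two polynomials differ only in their constant terms, so Lemma 4 applies.

At $x_0=5/3$ we have $1<\phi(x_0)\le7^k$. Taking logarithmic derivatives gives
$$\sum_{s=1}^k\frac1{x_0-\theta_s'}-\sum_{s=1}^k\frac1{x_0-\theta_s}
=\frac1{\phi(x_0)-1}\sum_{s=1}^k\frac1{x_0-\theta_s}\ge\frac{6k}{13}\,7^{-k}.$$
By (9), the mean outcome in a stratum is $(2/3)/(x_0-\theta)$. Since $Gk/K\ge c$, the two values of $\psi$ differ by at least $c\,7^{-k}$.

Under one of the two models, every estimator has risk at least half this difference multiplied by one minus the total variation distance. By Lemma 4 and the definition of $k$, this is at least $n^{-C/\log K}$. ∎
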